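\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\tto{\rightrightarrows}
\def\bx{\bar x}
\def\by{\bar y}
\def\bz{\bar z}
\def\bw{\bar w}
\def\hk{\hat\kappa}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\subjclass{47J07, 49J52, 49J53, 46B10, 58C15}

\title[Linearization in Regularity Theory]{Linearization in Regularity Theory: The Non-smooth Lyusternik--Graves Theorem in Arbitrary Banach Spaces}
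\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ be a set-valued mapping with a closed graph acting between Banach spaces, and let $g$ be a non-smooth mapping approximated by a bounded convex family $\cA$ of linear operators. We ask whether uniform metric regularity of the linearizations $F+A$, $A\in\cA$, passes to $F+g$. First, we prove that the modulus of surjection drops at most by the error of the approximation plus a measure of \emph{weak} non-compactness of $\cA$. No smoothness of the spaces, compactness of $\cA$, or convexity property of $F$ is assumed, the perturbation may be set-valued, and no fixed point theorem is used. Second, we show that, for every $\cA$, this is the best estimate valid for all its convex subfamilies. Consequently, linearization is legitimate for all families exactly when the domain space is reflexive, and for Lipschitz superposition operators on $L^p$ exactly when $1<p\le\infty$. The main tool is a dual regularity criterion that holds in every normed space.
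\end{abstract}

\keywords{metric regularity, Lyusternik--Graves theorem, strict prederivative, weak compactness, superposition operator, perturbation stability}

\maketitle

\section{Introduction}\label{scIntro}

The Lyusternik--Graves theorem reduces metric regularity (briefly, regularity) of a sum $F+g$, with a strictly differentiable $g$, to regularity of its linearization. It does so for \emph{all} Banach spaces $X$ and $Y$ and \emph{all} mappings $F:X\tto Y$ with a closed graph \cite{DR,IoffeBook}. When $g$ is only Lipschitz continuous around the reference point $\bx$, the derivative is usually replaced by a bounded convex set $\cA$ of linear operators such that, for some $\ell\ge0$,
\begin{equation}\label{eqPre}
 \inf_{A\in\cA}\|g(\hat u)-g(u)-A(\hat u-u)\|\le\ell\,\|\hat u-u\|\quad\text{for all $u$, $\hat u$ near $\bx$}.
\end{equation}
In finite dimensions, Clarke's generalized Jacobian satisfies \eqref{eqPre} with any $\ell>0$. The basic question is whether regularity of all the linearizations
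\[
 F_A:=F+A(\cdot-\bx),\qquad A\in\cA,
\]
implies regularity of $F+g$. The partial answers known to us are of three kinds.

\smallskip
\paragraph*{\bf (A) Restrictions on the spaces.}
In finite dimensions and for $F\equiv0$, the answer is affirmative by the theorems of F.H. Clarke \cite{Clarke76} and B.H. Pourciau \cite{Pourciau}. A general $F$ can be handled by the coderivative criterion and a sum rule \cite{IoffeBook,Mord}, and these tools remain available in Asplund spaces, in particular in reflexive ones. The argument needs the criterion in both directions: as a necessary condition for $F_A$ and as a sufficient one for $F+g$. Therefore it breaks down in $C[0,1]$, $L^1$, $L^\infty$, and $W^{1,\infty}$, which are the usual spaces of control theory.

\smallskip
\paragraph*{\bf (B) No set-valued part.}
For $F\equiv0$, infinite-dimensional results go back to A.D. Ioffe \cite{Ioffe81} and to M. Fabian and D. Preiss \cite{FP}. In reflexive spaces, the modulus of surjection satisfies $\sur g(\bx)\ge\inf_{A\in\cA}\sur A-\ell$, see \cite{CFI} and \cite[Theorem 2.9]{BLS}; the latter paper applies this estimate to finite element approximations. In general Banach spaces, following Z. P\'ales \cite{Pales}, one subtracts also the measure $\chi(\cA)$ of non-compactness of $\cA$ in the operator norm.

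\smallskip
\paragraph*{\bf (C) Convexity and fixed point theorems.}
Strong regularity of $F+g$ was established by A.F. Izmailov \cite{Izmailov} in finite dimensions and by R. Cibulka and A.L. Dontchev \cite{CD} in Banach spaces. The closest work to ours is that of Cibulka, Dontchev, and V.M. Veliov \cite{CDV} on linear openness of $F+g$, see also \cite{CF}. In infinite dimensions, these results involve $\chi(\cA)$ and rest on the fixed point theorems of Brouwer and Kakutani--Glicksberg, so they need single-valuedness or convexity assumptions on the inverses of the linearizations. In their comparison of the available methods, Cibulka and T. Roubal \cite[Section 1, (D)]{CR} remark that such a fixed point theorem appears to be unavoidable for non-smooth $g$ in infinite dimensions. Note also that $\chi(\cA)$ is large in natural examples. For $g(x):=|x|$ on $L^\infty(0,1)$, the family $\cA$ consists of the multiplications by functions with values in $[-1,1]$, and $\chi(\cA)=1$ is the full Lipschitz constant of $g$.

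\medskip

We remove all these restrictions. If the mappings $F_A$ are regular with a common constant $\kappa$ on a common neighborhood of $(\bx,\bz)\in\gph F$, then
\begin{equation}\label{eqMainIntro}
 \sur(F+g)(\bx,\bz+g(\bx))\ \ge\ 1/\kappa-\ell-\gamma(\cA),
\end{equation}
see Theorem~\ref{thmLocal}. The number $\gamma(\cA)$ comes from Grothendieck's double limit criterion. It vanishes exactly when each of the sets $\{A^*y^*: A\in\cA\}$, $y^*\in Y^*$, is relatively weakly compact. This is so if $\cA$ is compact, if $X$ is reflexive, and also for superposition operators on $L^\infty$. For a compact $\cA$ the uniformity is automatic; to our knowledge, even this case is new in general Banach spaces. The estimate \eqref{eqMainIntro} is exact: for every $\cA$, $\kappa$, and $\ell$, no better bound holds for all convex subfamilies of $\cA$ (Theorem~\ref{thmSharp}).

The perturbation can be a set-valued mapping $G$ and the spaces can be incomplete. As in \cite{CR}, we consider two settings:
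\begin{itemize}
\item[(S$_1$)] both $F$ and $G$ have (locally) complete graphs;
\item[(S$_2$)] $X$ is complete and $F+G$ has a (locally) closed graph.
\end{itemize}
One proof covers both. It follows the advice of \cite{CR} to apply Ekeland's variational principle directly to a well-chosen function. A norm that is smooth uniformly along all bounded sets of directions need not exist. However, every norm can be approximated by a sublinear function that has such smoothness along \emph{countably many} prescribed bounded sets. The number $\gamma(\cA)$ bounds what is lost by using only countably many linearizations.

\medskip

Section~\ref{scGRC} contains the construction of this function and the resulting regularity criterion. In Section~\ref{scPS}, we prove the linearization theorem, derive its consequences, and show that it is sharp. The last section comments on other regularity properties.

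\medskip

\paragraph{\bf Notation and terminology.}
Throughout, $X$ and $Y$ are non-trivial real normed spaces, and $\cL(X,Y)$ is the space of bounded linear operators between them. In a metric space $P$, the open and the closed ball with a center $p$ and a radius $r\in(0,\infty]$ are $B_P(p,r)$ and $B_P[p,r]$. The distance to the empty set is $\infty$. The support function of a subset $S$ of a normed space is $\sigma_S(z^*):=\sup_{s\in S}\la z^*,s\ra$. For a bounded $\cA\subset\cL(X,Y)$, the number $\chi(\cA)$ is the infimum of all $r>0$ such that finitely many balls of radius $r$ centered in $\cA$ cover $\cA$.

A mapping $F:X\tto Y$ is \emph{regular on $W\subset X\times Y$ with the constant $\kappa>0$} if
\[
 \dist\big(x,F^{-1}(y)\big)\le\kappa\dist\big(y,F(x)\big)\quad\text{for each}\quad(x,y)\in W.
\]
If $W$ is a neighborhood of $(\bx,\bz)\in\gph F$, then $F$ is \emph{regular around} $(\bx,\bz)$ with the constant $\kappa$. The \emph{modulus of surjection} $\sur F(\bx,\bz)$ is the supremum of $1/\kappa$ over all such $\kappa$ and $W$, and it is $0$ if there are none.

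\section{A General Regularity Criterion}\label{scGRC}

\subsection{Smoothness along countably many sets}
The proof of the first statement uses sums of squares of convex functions, a device from renorming theory going back to E. Asplund \cite{Asplund}, see also \cite[Chapter II]{DGZ}.

\begin{lemma}\label{lemSmooth}
Let $Z$ be a normed space. Consider a $\theta\in(0,1)$ and a sequence $(S_i)_{i\ge1}$ of non-empty bounded subsets of $Z$. Then there is a sublinear function $\varphi$ on $Z$, with $\theta\|\cdot\|\le\varphi\le\|\cdot\|$, such that for each non-zero $z\in Z$ there is a $z^*\in Z^*$ satisfying $\|z^*\|\ge\theta$ and
\begin{equation}\label{eqSmooth}
 \limsup_{t\downarrow0}\ \sup_{s\in S_i}\frac{\varphi(z+ts)-\varphi(z)}{t}\le\sigma_{S_i}(z^*)\quad\text{for each}\quad i\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Pick $m_i>0$ with $S_i\subset B_Z[0,m_i]$. On $Z^*$, define $q_0:=\|\cdot\|$ and $q_i:=\sigma_{S_i}+m_iq_0$ for $i\ge1$. These functions are non-negative, sublinear, and weak$^*$ lower semi-continuous, and $q_i\le2m_iq_0$. Let $c_0:=1$ and choose $c_i>0$ with $1+4\sum_{i\ge1}c_im_i^2\le\theta^{-2}$. Put
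\[
 Q:=\sum_{j\ge0}c_jq_j^2\quad\text{and}\quad K:=\{u^*\in Z^*:\ Q(u^*)\le1\}.
\]
The set $K$ is weak$^*$ closed and $B_{Z^*}[0,\theta]\subset K\subset B_{Z^*}[0,1]$, so $K$ is weak$^*$ compact. Hence $\varphi(z):=\max_{u^*\in K}\la u^*,z\ra$ defines a sublinear function with the required bounds; in particular, $\varphi$ is Lipschitz continuous with the constant $1$. By homogeneity,
\begin{equation}\label{eqPolar}
 \la u^*,z\ra\le\sqrt{Q(u^*)}\,\varphi(z)\quad\text{for each}\quad(u^*,z)\in Z^*\times Z.
\end{equation}

Given a $z\ne0$, pick a $z^*\in K$ with $\la z^*,z\ra=\varphi(z)$. Then $\|z^*\|\ge\theta$. Fix an $i\ge1$ and any sequences $t_k\downarrow0$ and $s_k\in S_i$. Find $z_k^*\in K$ with $\la z_k^*,z+t_ks_k\ra=\varphi(z+t_ks_k)$. As $\la z_k^*,z\ra\le\varphi(z)$, we have
\[
 \frac{\varphi(z+t_ks_k)-\varphi(z)}{t_k}\le\la z_k^*,s_k\ra\le\sigma_{S_i}(z_k^*).
\]
It remains to show that $\sigma_{S_i}(z_k^*)\to\sigma_{S_i}(z^*)$. Let $u_k^*:=(z_k^*+z^*)/2$. Since $\la u_k^*,z\ra\to\varphi(z)>0$, inequality \eqref{eqPolar} gives $\liminf_kQ(u_k^*)\ge1$. As $0\le q_j(u_k^*)\le(q_j(z_k^*)+q_j(z^*))/2$ for each $j$, we get
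\[
 \frac14\sum_{j\ge0}c_j\big(q_j(z_k^*)-q_j(z^*)\big)^2\le\frac{Q(z_k^*)+Q(z^*)}{2}-Q(u_k^*)\le1-Q(u_k^*).
\]
Thus $q_j(z_k^*)\to q_j(z^*)$ for each $j$. This suffices because $\sigma_{S_i}=q_i-m_iq_0$.
\end{proof}

\subsection{A dual criterion in an arbitrary normed space}
The next notion describes the situation in which we can move the value of a mapping in \emph{some} direction from a given set, but cannot choose the direction.

\begin{definition}\label{defAdm}
Let $(P,d)$ be a metric space and $Z$ be a normed space. A non-empty bounded set $S\subset Z$ is \emph{admissible} for $f:P\to Z$ at $p\in P$ if there are sequences $t_k\downarrow0$ and $p_k\in P$ such that
\[
 \limsup_{k\to\infty}\frac{d(p_k,p)}{t_k}\le1\quad\text{and}\quad\lim_{k\to\infty}\dist\Big(\frac{f(p_k)-f(p)}{t_k},S\Big)=0.
\]
\end{definition}

\begin{proposition}\label{propCrit}
Let $(P,d)$ be a complete metric space and $Z$ be a normed space. Consider constants $c>0$ and $\rho>0$, a continuous mapping $f:P\to Z$, a point $p_0\in P$ with $\|f(p_0)\|<c\rho$, and a countable family $\cS$ of non-empty bounded subsets of $Z$. Assume that for each $p\in B_P(p_0,\rho)$ and each $z^*\in Z^*$ of norm one there is an $S\in\cS$, admissible for $f$ at $p$, such that $\sigma_S(z^*)\le-c$. Then $f(p)=0$ for some $p\in B_P(p_0,\rho)$.
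\end{proposition}

\begin{proof}
Pick a $\theta\in(0,1)$ with $\|f(p_0)\|<\theta^2c\rho$, and let $\varphi$ be given by Lemma~\ref{lemSmooth} for $\theta$ and $\cS$. Ekeland's variational principle \cite{Ekeland} yields a $p\in P$ such that $\theta^2c\,d(p,p_0)\le\varphi(f(p_0))$ and
\begin{equation}\label{eqEVP}
 \varphi(f(p))\le\varphi(f(\hat p))+\theta^2c\,d(\hat p,p)\quad\text{whenever}\quad\hat p\in P.
\end{equation}
Then $p\in B_P(p_0,\rho)$. Suppose that $z:=f(p)\ne0$, and take the corresponding $z^*$ from the lemma. There is an $S\in\cS$, admissible at $p$, with $\sigma_S(z^*)\le-c\|z^*\|\le-\theta c$. For $t_k$ and $p_k$ as in Definition~\ref{defAdm}, we have $f(p_k)=z+t_ks_k+o(t_k)$ with $s_k\in S$. As $\varphi$ is Lipschitz continuous, \eqref{eqEVP} and \eqref{eqSmooth} imply that
\[
 -\theta^2c\le\limsup_{k\to\infty}\frac{\varphi(f(p_k))-\varphi(z)}{t_k}\le\sigma_S(z^*)\le-\theta c,
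\]
a contradiction.
\end{proof}

Admissible singletons correspond to H. Frankowska's variations \cite{Frankowska}. The dual condition is of the type used in Ioffe's surjection theorem for fans \cite{Ioffe81} and in Blackwell's approachability theorem \cite{Blackwell}. The point of Proposition~\ref{propCrit} is that countability of $\cS$ replaces every smoothness assumption on $Z$ and every compactness assumption on the sets $S$. Countability cannot be omitted, see Example~\ref{exL1}.

\section{Perturbation Stability}\label{scPS}

\subsection{Approximating families}

\begin{definition}\label{defFamily}
Consider a non-empty bounded set $\cA\subset\cL(X,Y)$.
\begin{itemize}
\item[$(a)$] A mapping $G:X\tto Y$ has \emph{$\cA$-Aubin property on $U\times V\subset X\times Y$ with the constant $\ell\ge0$} if, for all $u,\hat u\in U$ and all $w\in G(u)\cap V$,
\[
 \inf_{A\in\cA}\dist\big(w+A(\hat u-u),G(\hat u)\big)\le\ell\,\|\hat u-u\|.
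\]
If $U\times V$ is a neighborhood of $(\bx,\bw)\in\gph G$, we speak of $\cA$-Aubin property \emph{around} $(\bx,\bw)$.
\item[$(b)$] The number $\gamma(\cA)$ is the supremum of
\[
 \lim_{m\to\infty}\lim_{n\to\infty}\la y^*,A_nx_m\ra-\lim_{n\to\infty}\lim_{m\to\infty}\la y^*,A_nx_m\ra
\]
over all $y^*\in B_{Y^*}[0,1]$ and all sequences $A_n\in\cA$ and $x_m\in B_X[0,1]$ for which the limits exist.
\end{itemize}
\end{definition}

For $\cA=\{0\}$, property (a) is the usual Aubin property. For a single-valued mapping, its local version is \eqref{eqPre}.

\begin{remark}\label{remGamma}\rm
By Grothendieck's criterion \cite{Grothendieck}, a bounded subset of $X^*$ is relatively weakly compact if and only if it interchanges iterated limits with the unit ball of $X$. So $\gamma(\cA)=0$ if and only if $\{A^*y^*:A\in\cA\}$ is relatively weakly compact for each $y^*\in Y^*$. In particular, $\gamma(\cA)=0$ if $\cA$ is compact or if $X$ is reflexive. Directly from the definition, $\gamma$ is monotone with respect to inclusion, and $\gamma(\{RAJ:A\in\cA\})\le\|R\|\,\gamma(\cA)\,\|J\|$ for bounded linear operators $R$ and $J$.
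\end{remark}

The number $\gamma(\cA)$ enters only through the following quantitative form of Mazur's lemma. Arguments of this kind are standard in the theory of measures of weak non-compactness, cf. \cite{CMR}.

\begin{lemma}\label{lemMazur}
Consider a bounded set $\cA\subset\cL(X,Y)$, a separable subspace $X_0\subset X$, a subspace $Y_0\subset Y$, and a non-empty set $\cA_0\subset\cA$ that is closed under rational convex combinations and whose members map $X_0$ into $Y_0$. Let $\mu\ge0$, $x^*\in X_0^*$, and $y^*\in B_{Y_0^*}[0,1]$ be such that
\begin{equation}\label{eqSupport}
 \la x^*,h\ra\le\sup_{A\in\cA_0}\la y^*,Ah\ra+\mu\|h\|\quad\text{for each}\quad h\in X_0.
\end{equation}
Then $\inf_{A\in\cA_0}\|x^*-y^*\circ A|_{X_0}\|\le\mu+\gamma(\cA)$.
\end{lemma}

\begin{proof}
Let $D:=\{y^*\circ A|_{X_0}:A\in\cA_0\}$. The weak$^*$ closure of $D$ is convex, weak$^*$ compact, and weak$^*$ metrizable. By \eqref{eqSupport} and the separation theorem, it contains a $u^*$ with $\|x^*-u^*\|\le\mu$. We have to show that $\delta:=\dist(u^*,D)\le\gamma(\cA)$.

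Pick $A_n\in\cA_0$ such that $u_n^*:=y^*\circ A_n|_{X_0}$ converges weak$^*$ to $u^*$. As the norm closure of $D$ is convex, there is an $x^{**}\in B_{X_0^{**}}[0,1]$ with $\la x^{**},u^*-u_n^*\ra\ge\delta$ for all $n$. Passing to a subsequence, assume that $\la x^{**},u_n^*\ra$ converges. Goldstine's theorem gives $x_m\in B_{X_0}[0,1]$ that differs from $x^{**}$ by less than $1/m$ on each of $u^*,u_1^*,\dots,u_m^*$. Then
\[
 \lim_m\lim_n\la u_n^*,x_m\ra-\lim_n\lim_m\la u_n^*,x_m\ra=\lim_n\la x^{**},u^*-u_n^*\ra\ge\delta.
\]
Extending $y^*$ to $Y$ with the same norm, we see that $\delta\le\gamma(\cA)$.
\end{proof}

\subsection{The linearization theorem}
We first prove a semi-local statement, from which the global and the local ones follow.

\begin{theorem}\label{thmSemilocal}
Consider positive constants $\kappa$ and $\hk$ and non-negative constants $\ell$, $\gamma$, and $M$ such that $1/\hk<1/\kappa-\ell-\gamma$. Then there is a $\tau\in(0,1)$, depending only on these constants, with the following property.

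Let $X$ and $Y$ be normed spaces and $\cA\subset B_{\cL(X,Y)}[0,M]$ be a non-empty convex set with $\gamma(\cA)\le\gamma$. Consider an $r\in(0,\infty]$ and mappings $F$, $G:X\tto Y$, with $\bz\in F(\bx)$ and $\bw\in G(\bx)$. Assume that
\begin{itemize}
\item[$(i)$] each $F_A$, $A\in\cA$, is regular on $B_X(\bx,r)\times B_Y(\bz,r)$ with the constant $\kappa$;
\item[$(ii)$] $G$ has $\cA$-Aubin property on $B_X(\bx,r)\times B_Y(\bw,r)$ with the constant $\ell$;
\end{itemize}
and that one of the following conditions holds:
\begin{itemize}
\item[(S$_1$)] $\gph F\cap(B_X[\bx,r]\times B_Y[\bz,r])$ and $\gph G\cap(B_X[\bx,r]\times B_Y[\bw,r])$ are complete;
\item[(S$_2$)] $X$ is complete and $\gph(F+G)\cap(B_X[\bx,r]\times B_Y[\bz+\bw,r])$ is closed.
\end{itemize}
Then
\begin{equation}\label{eqConclusion}
 \dist\big(x_0,(F+G)^{-1}(y)\big)\le\hk\,\|y-z_0-w_0\|
\end{equation}
whenever $x_0\in B_X(\bx,\tau r)$, $z_0\in F(x_0)\cap B_Y(\bz,\tau r)$, $w_0\in G(x_0)\cap B_Y(\bw,\tau r)$, and $y\in B_Y(\bz+\bw,\tau r)$.
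\end{theorem}

\begin{proof}
Let $\eps:=(1/\kappa-\ell-\gamma-1/\hk)/5$ and $c:=1/\hk+\eps$, so that
\begin{equation}\label{eqBudget}
 1/\kappa=c+\ell+\gamma+4\eps.
\end{equation}
Put
\[
 L:=M+\frac1\kappa,\quad N:=\frac c\eps,\quad\Lambda:=N(1+L),\quad\tau:=\frac1{2(1+M)(1+3\hk\Lambda)}.
\]
As $N>1$, we have $\Lambda\ge\max\{1,L,N,LN\}$. After a translation, $\bx=0$ and $\bz=\bw=0$. Fix $x_0$, $z_0$, $w_0$, and $y$ as in the statement. Let $\rho:=\hk\|y-z_0-w_0\|$; then $\rho<3\hk\tau r$. If $\rho=0$, there is nothing to prove, so assume that $\rho>0$.

\smallskip
\emph{Step 1: two kinds of moves.} Call a pair in $X\times Y$ \emph{small} if both its components have norm less than $r_0:=r/(2+2M)$. Fix a sequence $t_k\downarrow0$ with $\Lambda t_k<r/2$. For each $t\in\{t_k:k\in\N\}$, the following holds.
\begin{itemize}
\item[(F)] Given a small $(x,z)\in\gph F$, an $A\in\cA$, and a $v\in B_Y(0,1/\kappa)$, there is an $h\in B_X[0,1]$ such that $\big(x+th,\,z+t(v-Ah)\big)\in\gph F$.
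\item[(G)] Given a small $(u,w)\in\gph G$ and an $h\in B_X[0,N]$, there are $A\in\cA$ and $e\in Y$, with $\|e\|\le(\ell+\eps)\|h\|$, such that $\big(u+th,\,w+t(Ah+e)\big)\in\gph G$.
\end{itemize}
Indeed, in (F) we have $z+Ax\in F_A(x)$ and $\|z+Ax+tv\|<r$. So (i) gives $\dist\big(x,F_A^{-1}(z+Ax+tv)\big)\le\kappa t\|v\|<t$, which yields $h$. Statement (G) follows from (ii) with $\hat u:=u+th$.

\smallskip
\emph{Step 2: reduction to countable sets.} There are non-empty countable sets $H\subset X$, $V\subset Y$, $\cA_0\subset\cA$, $D_F\subset\gph F\cap(H\times V)$, and $D_G\subset\gph G\cap(H\times V)$ such that
\begin{itemize}
\item $(x_0,z_0)\in D_F$, $(x_0,w_0)\in D_G$, and $y\in V$;
\item $H$ and $V$ are linear over the rationals, $\cA_0$ is closed under rational convex combinations, and $A(H)\subset V$ for each $A\in\cA_0$;
\item whenever the data in (F) or (G) come from these five sets, the objects asserted to exist, including the new point of the graph, can be found in these sets.
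\end{itemize}
To see this, fix one choice of the objects in (F) and (G) for all possible data. Start from the given points and one member of $\cA$, add the countably many elements that the above conditions demand of the elements already present, repeat, and take the union over all stages.

Let $X_0$ and $Y_0$ be the linear spans of $H$ and $V$. Then $H$ is dense in $X_0$ and $V$ is dense in $Y_0$. Let $Z$ be the completion of $X_0\times Y_0$ under the norm $L\|a\|+\|b\|$. Thus $Z^*=X_0^*\times Y_0^*$ with the norm $\max\{\|x^*\|/L,\|y^*\|\}$. Let $(P,d)$ be the completion of $D:=D_F\times D_G$ under the metric induced by the norm
\[
 \max\big\{\|x\|,\ \|z\|/\Lambda,\ \|u\|/\Lambda,\ \|w\|/\Lambda\big\},\qquad(x,z,u,w)\in X\times Y\times X\times Y.
\]
The formula
\[
 f(x,z,u,w):=(x-u,\ z+w-y),\qquad(x,z,u,w)\in D,
\]
determines a Lipschitz continuous mapping $f:P\to Z$. For $p_0:=(x_0,z_0,x_0,w_0)$, we have $\|f(p_0)\|=\rho/\hk<c\rho$. As $\tau r+\Lambda\rho\le r_0$, each point of $D\cap B_P(p_0,\rho)$ consists of two small pairs.

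We shall apply Proposition~\ref{propCrit} with the countable family $\cS$ consisting of the bounded sets
\begin{align*}
 S_{A,v}&:=\big\{(h,\,v-Ah):\ h\in X_0,\ \|h\|\le1\big\},\\
 T_h&:=\big\{(-h,\,Ah+e):\ A\in\cA_0,\ e\in Y_0,\ \|e\|\le(\ell+\eps)\|h\|\big\},
\end{align*}
where the former are indexed by $A\in\cA_0$ and $v\in V\cap B_Y(0,1/\kappa)$, and the latter by $h\in H\cap B_X[0,N]$.

\smallskip
\emph{Step 3: each $S\in\cS$ is admissible at each $p\in B_P(p_0,\rho)$.} Pick $\tilde p_k\in D\cap B_P(p_0,\rho)$ with $d(\tilde p_k,p)\le t_k^2$. If $S=S_{A,v}$, move the first pair of $\tilde p_k$ according to (F); if $S=T_h$, move the second pair according to (G). In both cases take $t:=t_k$ and leave the other pair unchanged. By Step 2, we obtain a $p_k\in D$ with $f(p_k)-f(\tilde p_k)\in t_kS$. Moreover, $d(p_k,\tilde p_k)\le t_k$, because $\|h\|\le1$ and $\|v-Ah\|\le L$ in (F), while $\|h\|\le N$ and $\|Ah+e\|\le LN$ in (G). As $f$ is Lipschitz continuous, the sequences $(t_k)$ and $(p_k)$ satisfy Definition~\ref{defAdm}.

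\smallskip
\emph{Step 4: the dual condition.} Fix a $z^*=(x^*,y^*)\in Z^*$ of norm one. Then $\|y^*\|\le1$ and
\begin{align*}
 \sigma_{S_{A,v}}(z^*)&=\la y^*,v\ra+\|x^*-y^*\circ A|_{X_0}\|,\\
 \sigma_{T_h}(z^*)&\le\sup_{A\in\cA_0}\la y^*,Ah\ra-\la x^*,h\ra+(\ell+\eps)\|h\|.
\end{align*}
If $\sigma_{T_h}(z^*)\le-c$ for some $h\in H\cap B_X[0,N]$, we are done. Otherwise, by density and since $c=\eps N$,
\[
 \la x^*,h\ra\le\sup_{A\in\cA_0}\la y^*,Ah\ra+(\ell+\eps)\|h\|+\eps N\quad\text{for each}\quad h\in B_{X_0}[0,N].
\]
Using this for $\|h\|=N$, we get \eqref{eqSupport} with $\mu:=\ell+2\eps$ by homogeneity. Lemma~\ref{lemMazur} provides an $A\in\cA_0$ such that
\[
 \|x^*-y^*\circ A|_{X_0}\|<\ell+\gamma+3\eps<1/\kappa.
\]
Hence $\|x^*\|<M+1/\kappa=L$, which forces $\|y^*\|=1$. Pick a $v\in V\cap B_Y(0,1/\kappa)$ with $\la y^*,v\ra<-1/\kappa+\eps$. Then \eqref{eqBudget} gives $\sigma_{S_{A,v}}(z^*)<-c$.

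\smallskip
\emph{Step 5: passage to the limit.} By Proposition~\ref{propCrit}, $f$ vanishes at a point of $B_P(p_0,\rho)$. So there is a Cauchy sequence $(x_n,z_n,u_n,w_n)_{n\ge1}$ in $D\cap B_P(p_0,\rho)$ with $x_n-u_n\to0$ and $z_n+w_n\to y$. All the pairs involved are small, and $\|x_n-x_0\|<\rho$.

In the setting (S$_1$), the pairs $(x_n,z_n)$ and $(u_n,w_n)$ converge to points $(x,z)\in\gph F$ and $(x,w)\in\gph G$ with $z+w=y$. In the setting (S$_2$), the sequence $(x_n)$ has a limit $x$. By (ii), there are $\hat w_n\in G(x_n)$ with $\|\hat w_n-w_n\|\le L\|x_n-u_n\|$. Thus $\gph(F+G)\ni(x_n,z_n+\hat w_n)\to(x,y)\in B_X(0,r)\times B_Y(0,r)$. In both settings, $y\in(F+G)(x)$ and $\|x-x_0\|\le\rho$, which proves \eqref{eqConclusion}.
\end{proof}

Step 2 is a separable reduction in the spirit of \cite{FIR}, and the doubling of the variable is borrowed from proofs of fuzzy sum rules \cite{IoffeBook,Mord}. The choice $r:=\infty$ gives the global statement.

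\begin{corollary}\label{corGlobal}
Let $\cA\subset\cL(X,Y)$ be non-empty, bounded, and convex. Consider $\kappa>0$ and $\ell\ge0$ with $\kappa(\ell+\gamma(\cA))<1$, and mappings $F$, $G:X\tto Y$ such that either both have complete graphs, or $X$ is complete and $F+G$ has a closed graph. If each $F+A$, $A\in\cA$, is regular on $X\times Y$ with the constant $\kappa$ and $G$ has $\cA$-Aubin property on $X\times Y$ with the constant $\ell$, then $F+G$ is regular on $X\times Y$ with the constant $\kappa/\big(1-\kappa(\ell+\gamma(\cA))\big)$.
\end{corollary}

To get the local statement, we need a familiar observation, cf. \cite[Proposition 5H.1]{DR} and \cite[Section 3.1]{CR}.

\begin{remark}\label{remLocal}\rm
Consider $\Phi:X\tto Y$, $\by\in\Phi(\bx)$, and positive $\alpha$ and $\kappa$. Assume that $\dist(x,\Phi^{-1}(y))\le\kappa\|y-v\|$ whenever $x\in B_X(\bx,\alpha)$, $y\in B_Y(\by,\alpha)$, and $v\in\Phi(x)\cap B_Y(\by,\alpha)$. Let $\delta:=\kappa\alpha/(1+2\kappa)$. Then $\Phi$ is regular on $B_X(\bx,\delta)\times B_Y(\by,\delta)$ with the constant $\kappa$. Indeed, for $(x,y)$ in this set and any remaining $v\in\Phi(x)\setminus B_Y(\by,\alpha)$, we have
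\[
 \dist\big(x,\Phi^{-1}(y)\big)\le\|x-\bx\|+\kappa\|y-\by\|\le(1+\kappa)\delta=\kappa(\alpha-\delta)\le\kappa\|y-v\|.
\]
\end{remark}

Following \cite{DS}, we call the pair $(F,G)$ \emph{sum-stable around} $(\bx,\bz,\bw)$ if to each $\beta>0$ there corresponds an $\alpha>0$ such that any $v\in(F+G)(x)\cap B_Y(\bz+\bw,\alpha)$, with $x\in B_X(\bx,\alpha)$, is the sum of a point of $F(x)\cap B_Y(\bz,\beta)$ and a point of $G(x)\cap B_Y(\bw,\beta)$. This is automatic when $G$ is single-valued and continuous at $\bx$. For a set-valued $G$, such a condition is needed already when $\cA=\{0\}$, see \cite[Section 3.2]{CR}.

\begin{theorem}\label{thmLocal}
Let $X$ and $Y$ be normed spaces and $\cA\subset\cL(X,Y)$ be non-empty, bounded, and convex. Consider constants $\kappa>0$ and $\ell\ge0$ and mappings $F$, $G:X\tto Y$, with $\bz\in F(\bx)$ and $\bw\in G(\bx)$, such that {\rm(S$_1$)} or {\rm(S$_2$)} of Theorem~\ref{thmSemilocal} holds for some $r>0$. Assume that
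\begin{itemize}
\item[$(i)$] there is a neighborhood of $(\bx,\bz)$ on which each $F_A$, $A\in\cA$, is regular with the constant $\kappa$;
\item[$(ii)$] $G$ has $\cA$-Aubin property around $(\bx,\bw)$ with the constant $\ell$;
\item[$(iii)$] the pair $(F,G)$ is sum-stable around $(\bx,\bz,\bw)$.
\end{itemize}
Then
\[
 \sur(F+G)(\bx,\bz+\bw)\ge1/\kappa-\ell-\gamma(\cA).
\]
In particular, \eqref{eqMainIntro} holds whenever $X$ and $Y$ are Banach spaces, $F$ has a closed graph and satisfies $(i)$, and $g$ satisfies \eqref{eqPre}.
\end{theorem}

\begin{proof}
We may assume that the right-hand side is positive. Take any $\hk>0$ with $1/\hk<1/\kappa-\ell-\gamma(\cA)$. For a small $r>0$, Theorem~\ref{thmSemilocal} applies. Let $\alpha\in(0,\tau r]$ correspond to $\beta:=\tau r$ by (iii). Then \eqref{eqConclusion} and Remark~\ref{remLocal} show that $F+G$ is regular around $(\bx,\bz+\bw)$ with the constant $\hk$. Finally, a mapping $g$ satisfying \eqref{eqPre} is Lipschitz continuous near $\bx$, so (S$_1$), (ii), and (iii) hold for $G:=g$ in the particular case.
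\end{proof}

The case $\cA=\{0\}$ is the known stability result for sums, see \cite{HNT} for (S$_1$) and \cite{CR} for (S$_2$). We now describe two situations in which a common neighborhood in (i) comes for free. First, we obtain an estimate of the type discussed in {\bf (B)} and {\bf (C)} for an arbitrary $F$.

\begin{corollary}\label{corCompact}
Let $X$ and $Y$ be Banach spaces and $\cA\subset\cL(X,Y)$ be non-empty, bounded, and convex. Consider an $F:X\tto Y$ with a closed graph, a $\bz\in F(\bx)$, and a mapping $g$ satisfying \eqref{eqPre}. Then
\[
 \sur(F+g)(\bx,\bz+g(\bx))\ge\inf_{A\in\cA}\sur F_A(\bx,\bz)-\ell-\chi(\cA).
\]
\end{corollary}

\begin{proof}
We may assume that the infimum is positive. Fix a smaller $c>0$ and a $\chi>\chi(\cA)$. Let $\cB\subset\cA$ be the convex hull of the centers of finitely many balls of radius $\chi$ covering $\cA$. Then $\cB$ is compact, $\gamma(\cB)=0$, and \eqref{eqPre} holds with $\cB$ and $\ell+\chi$ in place of $\cA$ and $\ell$.

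Fix a $B\in\cB$. Find $\kappa\in(0,1/c)$ and $r>0$ such that $F_B$ is regular on $B_X(\bx,r)\times B_Y(\bz,r)$ with the constant $\kappa$, and pick an $\eta\in(0,1/\kappa-c)$. Given an $A$ with $\|A-B\|<\eta$, apply Theorem~\ref{thmSemilocal} to $F_B$ and $(A-B)(\cdot-\bx)$, with the family $\{0\}$, $\ell:=\eta$, and $\hk:=1/c$. Remark~\ref{remLocal}, with $\alpha:=\tau r/(1+\eta)$, shows that $F_A$ is regular with the constant $1/c$ on a neighborhood of $(\bx,\bz)$ that does not depend on such an $A$. By compactness, one neighborhood serves for all $A\in\cB$. Theorem~\ref{thmLocal} yields the lower bound $c-\ell-\chi$.
\end{proof}

Second, for a convex graph it suffices to check a single inclusion of Robinson--Ursescu type. With $F\equiv0$, we get Pourciau's theorem in arbitrary Banach spaces, which contains the reflexive result quoted in {\bf (B)}.

\begin{corollary}\label{corConvex}
In the situation of Corollary~\ref{corCompact}, assume that $\gph F$ is convex and that there are positive $\alpha$ and $\beta$ such that $B_Y[\bz,\beta]\subset F_A(B_X[\bx,\alpha])$ for each $A\in\cA$. Then $\sur(F+g)(\bx,\bz+g(\bx))\ge\beta/\alpha-\ell-\gamma(\cA)$.
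\end{corollary}

\begin{proof}
Fix an $\eta\in(0,\beta/3)$, an $A\in\cA$, and a point $(x,v)$ of $\gph F_A$ in $B_X(\bx,\eta)\times B_Y(\bz,\eta)$. Then $B_Y[v,\beta-\eta]\subset F_A(B_X[x,\alpha+\eta])$. As $\gph F_A$ is convex, $\dist(x,F_A^{-1}(y))\le\kappa\|y-v\|$ for each $y\in B_Y(\bz,\eta)$, where $\kappa:=(\alpha+\eta)/(\beta-\eta)$. Apply Remark~\ref{remLocal} and Theorem~\ref{thmLocal}, and let $\eta\downarrow0$.
\end{proof}

\subsection{Superposition operators}
Let $(\Omega,\mu)$ be a complete $\sigma$-finite measure space and $\psi:\Omega\times\R^n\to\R^m$ be a Carath\'eodory mapping. Let $\cC:\Omega\tto\R^{m\times n}$ be measurable, with non-empty closed convex values lying in a fixed ball. For a measurable selection $a$ of $\cC$, denote by $M_a:L^p(\mu;\R^n)\to L^p(\mu;\R^m)$ the pointwise multiplication by $a$.

\begin{theorem}\label{thmNem}
Let $X$ and $Y$ be Banach spaces and $1<p\le\infty$. Consider operators $J\in\cL(X,L^p(\mu;\R^n))$ and $R\in\cL(L^p(\mu;\R^m),Y)$, a mapping $F:X\tto Y$ with a closed graph, and a $\bz\in F(\bx)$. Put $\bar\xi:=J\bx$. Assume that $\psi(\cdot,\bar\xi(\cdot))\in L^p(\mu;\R^m)$ and that, for almost all $\omega\in\Omega$,
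\begin{equation}\label{eqMVT}
 \psi(\omega,\hat\xi)-\psi(\omega,\xi)\in\cC(\omega)(\hat\xi-\xi)\quad\text{whenever}\quad\xi,\hat\xi\in B_{\R^n}(\bar\xi(\omega),\rho),
\end{equation}
where $\rho>0$ is fixed, and $\rho=\infty$ if $p<\infty$. For $x$ near $\bx$, let $g(x):=R\,\psi(\cdot,(Jx)(\cdot))$. If there is a neighborhood of $(\bx,\bz)$ on which $F+RM_aJ(\cdot-\bx)$ is regular with the constant $\kappa$ for each measurable selection $a$ of $\cC$, then
\[
 \sur(F+g)(\bx,\bz+g(\bx))\ge1/\kappa.
\]
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the set of all the operators $M_a$, and let $\cA:=\{RM_aJ:M_a\in\mathcal M\}$. Both families are non-empty, bounded, and convex. By \eqref{eqMVT} and Filippov's selection theorem \cite[Theorem 8.2.10]{AF}, for all $u$, $\hat u$ near $\bx$ there is a measurable selection $a$ of $\cC$ such that $\psi(\cdot,(J\hat u)(\cdot))-\psi(\cdot,(Ju)(\cdot))=M_aJ(\hat u-u)$. So $g$ is well defined near $\bx$ and \eqref{eqPre} holds with $\ell=0$. In view of Theorem~\ref{thmLocal} and Remark~\ref{remGamma}, it suffices to show that $\gamma(\mathcal M)=0$. For $p<\infty$, this follows from reflexivity.

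Let $p=\infty$ and $y^*\in L^\infty(\mu;\R^m)^*$. Each continuous linear functional on $L^\infty(\mu)$ is a difference of two positive ones. Hence $\la y^*,M_a\xi\ra$ is a finite sum of terms $\pm\nu(a^{ij}\xi^j)$, where $\nu$ is a positive functional and $a^{ij}$ and $\xi^j$ are entries of $a$ and $\xi$. The form $(b,\zeta)\mapsto\nu(b\zeta)$ is a semi-inner product, and bounded subsets of $L^\infty(\mu)$ are bounded in the associated Hilbert space. Given bounded sequences $(a_k)$ and $(\xi_l)$, pass to subsequences whose entries converge weakly in each of these finitely many Hilbert spaces. Then both iterated limits of $\nu(a_k^{ij}\xi_l^j)$ equal the inner product of the weak limits. Thus $\gamma(\mathcal M)=0$.
\end{proof}

\begin{remark}\rm
By the mean value theorem \cite[Proposition 2.6.5]{ClarkeBook}, condition \eqref{eqMVT} holds if $\psi(\omega,\cdot)$ is Lipschitz continuous on the ball in question and $\cC(\omega)$ contains its generalized Jacobians there. The case $p=\infty$ and $X=W^{1,\infty}\times L^\infty$ covers control systems
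\[
 \dot x=\psi_1(t,x,u),\quad\psi_2(t,x,u)\in C(t),\quad u(t)\in U(t),\quad(x(0),x(1))\in E,
\]
with $\psi_1$ and $\psi_2$ merely Lipschitz continuous in $(x,u)$ and with closed, possibly non-convex, sets $C(t)$, $U(t)$, and $E$. The derivative and the three sets are put into $F$. Such a system is regular as soon as its linear time-varying approximations, with the same constraint sets, are uniformly regular.
\end{remark}

The exponent $p=1$ has to be excluded.

\begin{example}\label{exL1}\rm
Let $X:=Y:=L^1(0,1)$, $g(x):=|x|$, $\cC\equiv[-1,1]$, and
\[
 F(x):=\Big\{z\in Y:\ \int z\ge-\|x\|\Big\},\qquad x\in X.
\]
The graph of $F$ is closed. The sum $(F+g)(x)=\{y:\int y\ge0\}$ does not depend on $x$ and is not regular around $(0,0)$.

On the other hand, each $F+M_a$ is regular on $X\times Y$ with the constant $1$. Indeed, $(F+M_a)(x)=\{y:\int y\ge\phi(x)\}$, where $\phi(x):=\int ax-\|x\|$. Fix $x$, $y$, and any $t>\dist(y,(F+M_a)(x))=\max\{\phi(x)-\int y,0\}$. Choose a measurable $b$ with $|b|=1$ and $ab\le0$, and let $h_k:=tkb\mathbf 1_{(0,1/k)}$. Then $\|h_k\|=t$, $\int ah_k\le0$, and $\|x+h_k\|\to\|x\|+t$. Hence $\limsup_k\phi(x+h_k)\le\phi(x)-t<\int y$, so $y\in(F+M_a)(x+h_k)$ for large $k$.

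Here each set $\{M_a^*y^*:|a|\le1\}$ is weak$^*$ compact, so the separation theorem gives the conclusion of Lemma~\ref{lemMazur} for the whole family without the term $\gamma(\cA)$. If Proposition~\ref{propCrit} held for uncountable families, the proof of Theorem~\ref{thmSemilocal} without the reduction to countable sets would show that $F+g$ is regular. So it does not hold for them.
\end{example}

\subsection{Sharpness}
The assumptions of Theorem~\ref{thmLocal} may be satisfied with $\cA$ replaced by a convex subfamily, and then the conclusion still holds since $\gamma$ is monotone. We show that no better estimate has this property.

\begin{theorem}\label{thmSharp}
Let $X$ and $Y$ be Banach spaces and $\cA\subset\cL(X,Y)$ be non-empty, bounded, and convex. Consider constants $\kappa>0$ and $\ell\ge0$. Then
\[
 \inf\,\sur(F+G)(0,0)=\max\{1/\kappa-\ell-\gamma(\cA),\,0\},
\]
where the infimum is taken over all pairs $(F,G)$ that satisfy the assumptions of Theorem~\ref{thmLocal} at $(\bx,\bz,\bw)=(0,0,0)$ for some non-empty convex subfamily of $\cA$.
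\end{theorem}

\begin{proof}
Only the inequality ``$\le$'' needs a proof. Fix an $\eta\in(0,1)$ and let $\delta:=(1-\eta)\gamma(\cA)$. We claim that there are unit vectors $y^*\in Y^*$ and $x^{**}\in X^{**}$, a sequence $A_n\in\cA$, and a weak$^*$ cluster point $u^*$ of $(A_n^*y^*)$ such that
\begin{equation}\label{eqGap}
 \la x^{**},u^*-A^*y^*\ra\ge\delta\quad\text{for each}\quad A\in\cB:=\conv\{A_n:n\in\N\}.
\end{equation}
If $\gamma(\cA)=0$, take a constant sequence. Otherwise, take $y^*$, $(A_n)$, and $(x_m)$ for which the difference in Definition~\ref{defFamily}(b) exceeds $\delta$, and let $u^*$ and $x^{**}$ be weak$^*$ cluster points of $(A_n^*y^*)$ and $(x_m)$. The difference equals $\lim_n\la x^{**},u^*-A_n^*y^*\ra$, so \eqref{eqGap} holds after finitely many $A_n$ are discarded. It is preserved when $x^{**}$ and $y^*$ are scaled up to norm one, with $u^*$ scaled along with $y^*$. The claim is proved.

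For $x^*\in X^*$, define $\Pi[x^*]:X\tto Y$ by
\[
 \Pi[x^*](x):=\{y\in Y:\ \la y^*,y\ra=\la x^*,x\ra\}.
\]
Its graph is closed. The formula for the distance to a hyperplane shows that $\sur\Pi[x^*](0,0)=\|x^*\|$ and that, for $x^*\ne0$, this mapping is regular on $X\times Y$ with the constant $1/\|x^*\|$. Moreover, $\Pi[x_1^*]+\Pi[x_2^*]=\Pi[x_1^*+x_2^*]$ and $\Pi[x^*]+A=\Pi[x^*+A^*y^*]$. Each pair $(\Pi[x_1^*],\Pi[x_2^*])$ is sum-stable around the origin: fix a $v_0\in Y$ with $\la y^*,v_0\ra=1$ and use $\la x_2^*,x\ra v_0$ as the second summand.

Pick a unit $e^*\in X^*$ with $\la x^{**},e^*\ra\ge1/(1+\eta)$. Let $s:=(1+\eta)\max\{1/\kappa-\delta,0\}$ and
\[
 F:=\Pi[-u^*-se^*],\qquad G:=\Pi\big[u^*+\min\{\ell,s\}\,e^*\big].
\]
For $A\in\cB$, inequality \eqref{eqGap} gives $\|A^*y^*-u^*-se^*\|\ge\delta+s/(1+\eta)\ge1/\kappa$. So $F+A$ is regular on $X\times Y$ with the constant $\kappa$. For $w\in G(u)$ and $h\in X$, we have
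\[
 \dist\big(w+A_nh,G(u+h)\big)\le|\la u^*-A_n^*y^*,h\ra|+\ell\|h\|,
\]
and the infimum over $n$ of the first term on the right is zero. So $G$ has $\cB$-Aubin property on $X\times Y$ with the constant $\ell$. Finally, $\sur(F+G)(0,0)=\max\{s-\ell,0\}$, which tends to the desired value as $\eta\downarrow0$.
\end{proof}

\begin{corollary}\label{corReflexive}
For Banach spaces $X$ and $Y$, the following are equivalent:
\begin{itemize}
\item[$(a)$] $X$ is reflexive;
\item[$(b)$] $F+g$ is regular around $(\bx,\bz+g(\bx))$ whenever $\cA\subset\cL(X,Y)$ is non-empty, bounded, and convex, $F:X\tto Y$ has a closed graph containing $(\bx,\bz)$ and satisfies $(i)$ of Theorem~\ref{thmLocal}, and $g:X\to Y$ satisfies \eqref{eqPre} with $\ell=0$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thmLocal} and Remark~\ref{remGamma} show that (a) implies (b). If $X$ is not reflexive, then $\gamma$ is positive on the unit ball of $X^*=\cL(X,\R)$. By \eqref{eqGap}, there are a bounded convex set $D\subset X^*$ and a point $u^*$ of its weak$^*$ closure with $\delta:=\dist(u^*,D)>0$. Fix a unit $y^*\in Y^*$, and let $v_0$ and $\Pi$ be as in the previous proof. Put $\cA:=\{\la x^*,\cdot\ra v_0:x^*\in D\}$, $g:=\la u^*,\cdot\ra v_0$, and $F:=\Pi[-u^*]$. Then \eqref{eqPre} holds with $\ell=0$, and each $F+A$, $A\in\cA$, is regular on $X\times Y$ with the constant $1/\delta$. But $F+g=\Pi[0]$ is not regular around $(0,0)$.
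\end{proof}

Finally, the common neighborhood in Theorem~\ref{thmLocal}(i) is needed even in a Hilbert space.

\begin{example}\rm
Let $X:=\ell^2$ with the canonical basis $(e_n)$, let $Y:=\R$, and define
\[
 F(x):=\{0\}\cup\{x_n+1/n:\ n\in\N\},\qquad g(x):=-\sup_nx_n.
\]
The graph of $F$ is closed, and $g$ satisfies \eqref{eqPre} with $\ell=0$ and $\cA:=B_{X^*}[0,1]$; here $\gamma(\cA)=0$.

Fix an $a\in\ell^2$ and a $\kappa>1$. Find an $n_0$ such that $\|e_n+a\|\ge1/\kappa$ for $n>n_0$. Each branch $x\mapsto\la e_n+a,x\ra+1/n$ of $F_a$ with $n>n_0$ is regular on $X\times Y$ with the constant $\kappa$. For $(x,y)$ near the origin, these branches alone determine $\dist(y,F_a(x))$, because their values converge to $\la a,x\ra$ while the first $n_0$ branches stay away from $0$. Hence $\sur F_a(0,0)\ge1$ for each $a$.

However, let $n\in\N$ and let $t>0$ be irrational. For $x$ near $te_n$, the $n$-th branch of $F+g$ equals $1/n$. All the other values stay close to the compact set $\{-t\}\cup\{1/m-t:m\in\N\}$, which does not contain $1/n$. So $F+g$ is not regular around $(te_n,1/n)$. These points accumulate at the origin, whence $\sur(F+g)(0,0)=0$.
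\end{example}

\section{Concluding remarks}\label{scCR}

\paragraph*{\bf 1.} Without sum-stability, Theorem~\ref{thmSemilocal} with $(x_0,z_0,w_0):=(\bx,\bz,\bw)$ still shows that $F+G$ is \emph{semiregular} at $(\bx,\bz+\bw)$; for $\cA=\{0\}$ see \cite{CFK}. We do use regularity of the linearizations around the reference point. Statements that assume only their openness \emph{at} this point, as in \cite{CDV}, are not covered.

\paragraph*{\bf 2.} For \emph{strong} regularity, the term $\gamma(\cA)$ is not needed, as the classical continuity method shows. Let $X$, $Y$, $\cA$, $F$, and $g$ be as in Corollary~\ref{corCompact}, with $\bx=0$ and $\bz=g(0)=0$. Assume that there is an $r>0$ such that each mapping $B_Y(0,r)\ni y\mapsto F_A^{-1}(y)\cap B_X(0,r)$, $A\in\cA$, is single-valued and Lipschitz continuous with the constant $\kappa$, where $\kappa\ell<1$. Fix an $A_0\in\cA$. For $t\in[0,1]$, the mapping $g_t:=(1-t)A_0+tg$ satisfies \eqref{eqPre}. If $(x,y)$ and $(\hat x,\hat y)$ are points of $\gph(F+g_t)$ near the origin, then
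\[
 \|\hat x-x\|\le\kappa\|\hat y-y\|+\kappa\|g_t(\hat x)-g_t(x)-A(\hat x-x)\|\quad\text{for each}\quad A\in\cA,
\]
so $(1/\kappa-\ell)\|\hat x-x\|\le\|\hat y-y\|$. Thus, whenever $F+g_t$ is strongly regular around the origin, its modulus of surjection is at least $1/\kappa-\ell$. Strong regularity survives perturbations with a Lipschitz constant less than this modulus \cite[Theorem 5F.1]{DR}. Hence it passes from $t=0$ to $t=1$ in finitely many steps.

\paragraph*{\bf 3.} Theorem~\ref{thmSharp} determines the worst loss over the convex subfamilies of $\cA$. For $\cA$ itself the loss is at most $\min\{\gamma(\cA),\chi(\cA)\}$, and we do not know an exact formula. Example~\ref{exL1} shows that it can be positive even if all the sets $\{A^*y^*:A\in\cA\}$ are weak$^*$ compact.

\end{document}
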